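\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand\Bc{{\cal B}}
\newcommand\code{{\cal C}}
\newcommand\Xc{{\cal X}}
\newcommand\E{{\mathbb E}}
\newcommand\av[1]{\langle #1\rangle}

\begin{document}

\title{Block Code Size and the Distances Among Three Random Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Chen, Tan, Wang and Han showed that the largest size of a block code with minimum distance $d$ is the supremum of $1/F_2$ over all codeword distributions, where $F_2$ is the probability that two i.i.d.\ codewords are closer than $d$. We strengthen their theorem, for the same arbitrary alphabets and (measurable) distance measures, by using the probability $F_3$ that three i.i.d.\ codewords are pairwise closer than $d$. The formula stays exact when $1/F_2$ is multiplied by an explicit factor that is at least $\max\{1,\log(F_2^2/F_3)-5\}$. The coefficient $1$ of the logarithm matches Shearer's bound for triangle-free graphs, and no coefficient above $2$ is possible. A second exact formula has coefficient $2/3$ but works one codeword at a time; on a finite alphabet, it yields a random code with a guaranteed inclusion probability for every word. For binary codes of fixed relative distance in $(0,1/2)$, the uniform distribution now gives the known Jiang--Vardy improvement of the Gilbert--Varshamov bound.
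\end{abstract}

\section{Introduction}

Let $M_n^*(d)$ be the largest size of a code in $\Xc^n$ whose codewords are at distance at least $d$ from one another. Chang, Chen, Tan, Wang and Han \cite[Thm.~1]{CCTWH}, extending results of Motzkin and Straus \cite{MS} and Korn \cite{Korn} to arbitrary alphabets, proved that
\begin{equation}\label{eq:old}
M_n^*(d)=\sup_P\frac1{F_2},
\end{equation}
where $F_2$ is the probability that two independent words with distribution $P$ are closer than $d$. For finite alphabets, this identity has also been extended to hypergraphs \cite{RP} and has recently been given a sum-of-squares certificate \cite{BV}.

Finding an optimal $P$ is as hard as finding an optimal code, so \eqref{eq:old} is used by evaluating it at a tractable $P$. Much can be lost in doing so. The uniform distribution on $\{0,1\}^n$ returns the Gilbert--Varshamov (GV) bound, which Jiang and Vardy \cite{JV} improved by a factor of order $n$. Is there an exact formula, as general as \eqref{eq:old}, that never gives less and that detects such gains?

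Graph theory suggests using the ratio $\tau=F_3/F_2^2$, where $F_3$ is the probability that three independent words are pairwise close. Ajtai, Koml\'os and Szemer\'edi \cite{AKS} and Shearer \cite{Shearer} showed that triangle-free graphs have large independent sets. After random sparsification, Shearer's theorem improves $1/F_2$ by the factor $(\frac12-o(1))\log(1/\tau)$ as $\tau\to0$; see also \cite{DJKP}. The coefficient $1-o(1)$ is reached by Li, Rousseau and Zang \cite{LRZ} and by Hurley and Pirot \cite{HP}, who impose a common sparsity bound on all neighborhoods. Bo{\ss}ecker and Rautenbach \cite{BR} interpolate between Shearer's bound and the Caro--Wei bound \cite{Caro,Wei}, given a common bound on the number of triangles at each vertex. Martinsson and Steiner \cite{MSt} prove a vertex-by-vertex form of Shearer's bound for triangle-free graphs. These results are either asymptotic or require a hypothesis on the graph, so they do not give a replacement for \eqref{eq:old}.

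This paper gives two such replacements.
\begin{enumerate}
\item Theorem~\ref{thm:avg} is an exact formula in terms of $F_2$ and $F_3$. It shows that every $P$ with $F_3>0$ satisfies
\begin{equation}\label{eq:new}
M_n^*(d)\ge\frac1{F_2}\max\left\{1,\ \log\frac{F_2^2}{F_3}-5\right\}.
\end{equation}
Only two averages enter, the coefficient of the logarithm is $1$, and the error term is an absolute constant.
\item Theorem~\ref{thm:pt} is an exact formula in terms of the same probabilities conditioned on one codeword. Its coefficient is $2/3$. It allows arbitrary positive weights on the codewords and needs no sparsity or regularity assumption.
\item For the binary Hamming distance at fixed relative distance in $(0,1/2)$, we recover the Jiang--Vardy factor from the uniform distribution, with an explicit constant.
\end{enumerate}

Section~\ref{sec:main} states and proves the formulas. Section~\ref{sec:imp} evaluates them at uniform distributions and shows how far they could be improved. Section~\ref{sec:asym} treats long binary codes, and Section~\ref{sec:conc} lists open questions. The appendices contain two computations.

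\section{Maximal Code Size from Three Random Codewords}\label{sec:main}

We work in the setting of \cite{CCTWH}. The alphabet $\Xc$ is arbitrary. The distance measure $\mu$ is a real function on $\Xc^n\times\Xc^n$, not necessarily symmetric, that takes its minimum value $\mu_{\min}$ at every diagonal pair. Fix $d>\mu_{\min}$. Words $u,v\in\Xc^n$ \emph{conflict}, written $u\sim v$, if
\[
\min\{\mu(u,v),\mu(v,u)\}<d.
\]
This relation is symmetric and reflexive. We assume that it is measurable, as is needed to state \eqref{eq:old}. Put $\Bc(v)=\{u:u\sim v\}$. A \emph{code} is a finite set in which no two distinct words conflict, and $M_n^*(d)\le\infty$ is the supremum of the sizes of codes. Logarithms are natural.

For independent words $X,X',X''$ with common distribution $P$, define
\begin{align*}
F_2(v)&=\Pr[X'\sim v], & F_2&=\E[F_2(X)],\\
F_3(v)&=\Pr[X'\sim v,\ X''\sim v,\ X'\sim X''], & F_3&=\E[F_3(X)].
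\end{align*}
Note that $F_3(v)\le F_2(v)^2$. The formulas use two decreasing functions of $s\ge1$:
\begin{equation}\label{eq:h}
h_1(s)=\Big(1+\frac{s-1}{20}\Big)^2e^{-(s-1)},\qquad
h_2(s)=\Big(1+\frac{3(s-1)}{8}\Big)^2e^{-3(s-1)/2}.
\end{equation}
For $0<\tau\le1$, let $\psi_i(\tau)$ be the unique $s\ge1$ with $h_i(s)=\tau s^2$. For $\tau>1$, let $\psi_i(\tau)=1$. Thus $\psi_i\ge1$, with strict inequality for $\tau<1$. Since $1+(s-1)/K\ge s/K$ for $K\ge1$, while $400<e^6$ and $8/3<e$, we have
\begin{equation}\label{eq:psi}
\psi_1(\tau)\ge\log\frac1\tau-5,\qquad
\psi_2(\tau)\ge\frac23\log\frac1\tau-\frac13 .
\end{equation}
Finally, for $0\le q\le p\le1$, put
\[
f_i(p,q)=\frac{\psi_i(q/p^2)}{p}\quad\text{if }q>0,\qquad f_i(p,0)=\infty .
\]
Each $f_i$ is continuous as a map into $[1,\infty]$. Indeed, for $q>0$ the value $m=f_i(p,q)$ satisfies $m^2q\ge h_i(mp)\ge h_i(m)$, so $m\to\infty$ as $q\to0$.

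\subsection{Two Formulas for $M_n^*(d)$}

\begin{theorem}[Averaged formula]\label{thm:avg}
For every $\Xc$, $n$, $\mu$ and $d$ as above,
\[
M_n^*(d)=\sup_P f_1(F_2,F_3).
\]
\end{theorem}

\begin{theorem}[Pointwise formula]\label{thm:pt}
For every $\Xc$, $n$, $\mu$ and $d$ as above,
\[
M_n^*(d)=\sup_P\E\big[f_2(F_2(X),F_3(X))\big].
\]
Moreover, for every $P$ and every measurable $c:\Xc^n\to(0,\infty)$,
\begin{equation}\label{eq:weighted}
\sup_{\text{codes }\code}\ \sum_{v\in\code}c(v)\ \ge\ \E\big[c(X)f_2(F_2(X),F_3(X))\big].
\end{equation}
If $\Xc$ is finite, there is a random code that contains each $v$ in the support of $P$ with probability at least $P(v)f_2(F_2(v),F_3(v))$.
\end{theorem}

Both theorems follow from one inequality on a finite set $V$ with a symmetric reflexive relation $\sim$. A \emph{triangle} is an ordered triple of pairwise conflicting elements, with repetitions allowed. For $\omega\in[0,\infty)^V$, let
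\begin{align*}
D_\omega(v)&=\sum_{u\in\Bc(v)}\omega_u, & S_2(\omega)&=\sum_v\omega_vD_\omega(v),\\
T_\omega(v)&=\sum_{u,w\in\Bc(v):\,u\sim w}\omega_u\omega_w, & S_3(\omega)&=\sum_v\omega_vT_\omega(v).
\end{align*}
So $S_2$ is the total weight of ordered conflicting pairs, and $S_3$ is that of triangles. Given $h\in\{h_1,h_2\}$, define positive functions of $s\ge1$ by
\begin{equation}\label{eq:abg}
\rho=-h',\qquad g=\frac1{s\rho+2h},\qquad b=\rho g,\qquad a=1+bs+gh .
\end{equation}

\begin{lemma}\label{lem:main}
Let $c\in(0,\infty)^V$, and let $\alpha_c(V)$ be the largest $c$-weight of a code in $V$. For $z\in[0,\infty)^V$ and $(s_v)\in[1,\infty)^V$, put
\[
\beta_v=(c_vb(s_v))^{1/2}z_v,\qquad \gamma_v=(c_vg(s_v))^{1/3}z_v,\qquad
\Phi=\sum_vc_va(s_v)z_v-S_2(\beta)-S_3(\gamma).
\]
Then $\Phi\le\alpha_c(V)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $h=h_1$, all $c_v$ equal $1$, and all $s_v$ are equal;
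\item[(ii)] $h=h_2$.
\end{enumerate}
\end{lemma}

The lemma is proved in Section~\ref{sec:lemma}.

\begin{IEEEproof}[Proof of Theorems~\ref{thm:avg} and~\ref{thm:pt}]

\emph{1) Achievability on a finite set.}
Let $P$ be a distribution on a finite set $V$. We may assume that it has full support. For Theorem~\ref{thm:pt}, apply Lemma~\ref{lem:main}(ii) with
\[
m_v=f_2(F_2(v),F_3(v)),\qquad s_v=m_vF_2(v),\qquad z_v=m_vP(v).
\]
By the definition of $\psi_2$, we have $m_v^2F_3(v)=h_2(s_v)$. The arithmetic-geometric mean (AM-GM) inequality, applied to the ratios $\beta_v/P(v)$ on each conflicting pair and $\gamma_v/P(v)$ on each triangle, gives
\begin{align*}
S_2(\beta)&\le\sum_vP(v)\,c_vb(s_v)m_v^2F_2(v)=\sum_vc_vz_v\,b(s_v)s_v,\\
S_3(\gamma)&\le\sum_vP(v)\,c_vg(s_v)m_v^3F_3(v)=\sum_vc_vz_v\,g(s_v)h_2(s_v).
\end{align*}
Since $a-bs-gh=1$, we obtain $\alpha_c(V)\ge\Phi\ge\sum_vc_vz_v$, which is \eqref{eq:weighted}. By continuity this also holds for $c\ge0$. The minimax theorem then gives a distribution on codes under which $\Pr[v\in\code]\ge z_v$ for all $v$.

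Taking $c\equiv1$ also shows that $\alpha_1(V)\ge\E[1/F_2(X)]\ge1/F_2$. This is the lower bound in Theorem~\ref{thm:avg} when $F_3>F_2^2$. Otherwise, apply Lemma~\ref{lem:main}(i) with $m=f_1(F_2,F_3)$, $s=mF_2$ and $z=mP$. Then $m^2F_3=h_1(s)$, and $\alpha_1(V)\ge\Phi=m(a-bs-gh_1)=m$.

\emph{2) Achievability on an arbitrary alphabet.}
Draw $Y_1,\dots,Y_N$ independently from $P$. On $V=\{1,\dots,N\}$, let $i\sim j$ mean $Y_i\sim Y_j$. Equal words conflict, so a code in $V$ indexes a code of the same size in $\Xc^n$. Use hats for the quantities associated with the uniform distribution on $V$. Step 1 and symmetry give
\[
M_n^*(d)\ge f_1(\hat F_2,\hat F_3),\qquad
\sup_{\code}\sum_{v\in\code}c(v)\ge\E\big[c(Y_1)f_2(\hat F_2(1),\hat F_3(1))\big].
\]
For $j=2,3$, both $\hat F_j-F_j$ and $\hat F_j(1)-F_j(Y_1)$ have mean square $O(1/N)$. To see this, expand the square, conditioning on $Y_1$ in the second case. Only terms with a coincidence among the indices contribute, and they form an $O(1/N)$ fraction. Pass to a subsequence along which these differences tend to zero almost surely. Continuity of $f_1,f_2$ and Fatou's lemma give $M_n^*(d)\ge f_1(F_2,F_3)$ and \eqref{eq:weighted}.

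\emph{3) Converse.}
If $P$ is uniform on a code of size $M$, then $F_2(X)=1/M$ and $F_3(X)=1/M^2$ almost surely. Also $f_i(1/M,1/M^2)=M$. Taking the supremum over codes completes the proof, whether $M_n^*(d)$ is finite or infinite.
\end{IEEEproof}

We make three remarks. First, both formulas contain \eqref{eq:old}, because $f_i(p,q)\ge1/p$. When $F_2>0$, the bound of Theorem~\ref{thm:pt} is strictly larger than $1/F_2$ unless $F_2(X)=F_2$ and $F_3(X)=F_2^2$ almost surely.

Second, for finite $M=M_n^*(d)$, Theorem~\ref{thm:avg} and $h_1(s)\ge e^{1-s}$ show that every $P$ satisfies
\[
MF_2+\log(M^2F_3)\ge1 .
\]
Equality holds for the uniform distribution on an optimal code.

Third, the leading term of \eqref{eq:new} can presumably also be extracted from \cite{HP} by discarding atypical words. To our knowledge, the new features of Theorem~\ref{thm:avg} are the bounded error term and the validity of one inequality for all $\tau$, with equality at optimal codes. Theorem~\ref{thm:pt} removes the triangle-free hypothesis of \cite{MSt}, although for triangle-free graphs \cite{MSt} has the better coefficient $1$.

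\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

We optimize the weights, as in \cite{MS}, and then select a codeword by averaging and delete its ball, as in \cite{Shearer}. We claim no novelty for this general plan. Reweighting and deletion are combined in \cite{MSt}, and to our recollection optimized weights are also used in \cite{OAI}. The specific ingredients here are the functional $\Phi$ and the estimates \eqref{eq:A} and \eqref{eq:C}. The next lemma collects the calculus we need; it is proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:calc}
The functions in \eqref{eq:abg} have the following properties.
\begin{enumerate}
\item[(a)] $a=2bs+3gh\le2$, and $g(s)\to\infty$ as $s\to\infty$.
\item[(b)] There is $\kappa(s)>0$ such that any reals $D,T$ with $2bD+3gT=a$ satisfy $a'-b'D-g'T=\kappa(s)(D-s)$.
\item[(c)] $gh\,(\rho+\frac32s+\frac12\sqrt h)\le1$ if $h=h_2$, and also if $h=h_1$ and $s\le5/2$.
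\item[(d)] $gh\,(\rho+s+3\sqrt h)\le1$ if $h=h_1$ and $s\ge5/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:main}]
We treat each case by induction on $|V|$. The empty set is trivial.

\emph{1) Passing to a maximizer.}
Small positive $z$ give $\Phi>0$. Reflexivity and Lemma~\ref{lem:calc}(a) give
\[
\Phi\le\sum_vc_v\big(2z_v-g(s_v)z_v^3\big),\qquad \inf_{s\ge1}g(s)>0 .
\]
Hence $z_v$ and $g(s_v)z_v^3$ are bounded along a maximizing sequence. Pass to a subsequence on which every $z_v$ converges and every $s_v$ converges in $[1,\infty]$. If $s_v\to\infty$, then $z_v\to0$. In case (i) this would happen for all $v$, contradicting $\sup\Phi>0$. In case (ii), replacing $(z_v,s_v)$ by $(0,1)$ lowers $\Phi$ by at most $2c_vz_v\to0$. So the maximum is attained, and we work at a maximizer. If some $z_v$ vanishes, we apply induction to $V\setminus\{v\}$. Assume therefore that all $z_v>0$.

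Write $a_v=a(s_v)$, and similarly for the other functions. Put
\[
D_v=\frac{D_\beta(v)}{(c_vb_v)^{1/2}},\qquad T_v=\frac{T_\gamma(v)}{(c_vg_v)^{2/3}} .
\]
The equation $\partial\Phi/\partial z_v=0$ reads
\begin{equation}\label{eq:stat}
2b_vD_v+3g_vT_v=a_v .
\end{equation}
By Lemma~\ref{lem:calc}(b),
\begin{equation}\label{eq:ds}
\frac{\partial\Phi}{\partial s_v}=c_vz_v(a'_v-b'_vD_v-g'_vT_v)=c_vz_v\kappa(s_v)(D_v-s_v).
\end{equation}

\emph{2) The cost of deleting a ball.}
Let $\ell_v$ be the decrease in $\Phi$ when $z$ is set to zero on $\Bc(v)$. It suffices to find $v$ with $\ell_v\le c_v$, since induction then gives
\[
\Phi\le c_v+\alpha_c(V\setminus\Bc(v))\le\alpha_c(V).
\]
By \eqref{eq:stat}, $c_ua_uz_u=2\beta_uD_\beta(u)+3\gamma_uT_\gamma(u)$. Summed over $u\in\Bc(v)$, the right side counts each conflicting pair and each triangle once for every coordinate that it has in $\Bc(v)$. The deletion removes each pair or triangle that meets $\Bc(v)$ exactly once. Therefore
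\begin{equation}\label{eq:loss}
\ell_v=T_\beta(v)+\sum_{\text{triangles }(u_1,u_2,u_3)}\gamma_{u_1}\gamma_{u_2}\gamma_{u_3}\,(j-1)^+,
\end{equation}
where $j$ is the number of indices $i$ with $u_i\in\Bc(v)$.

We have $(j-1)^+\le\frac j2+\frac12\mathbf 1\{j=3\}$. Let $A$ be the symmetric matrix indexed by $\Bc(v)$ with entries $\sqrt{\gamma_u\gamma_w}\,\mathbf 1\{u\sim w\}$. The triangles with $j=3$ have weight $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}=T_\gamma(v)^{3/2}$. Multiplying \eqref{eq:loss} by $\beta_v$ and summing, we get
\[
\sum_v\beta_v\ell_v\le S_3(\beta)+\frac32\sum_v\gamma_vT_\gamma(v)D_\beta(v)+\frac12\sum_v\beta_vT_\gamma(v)^{3/2}.
\]
Put $r_v=\gamma_v/\beta_v$. The three cyclic shifts of $r_ur_w/r_v^2$ have product $1$, so AM-GM gives
\[
S_3(\beta)\le\sum_{\text{triangles }(v,u,w)}\beta_v\beta_u\beta_w\frac{r_ur_w}{r_v^2}=\sum_v\beta_v\frac{T_\gamma(v)}{r_v^2}.
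\]
Substituting $r_v=(c_vg_v)^{1/3}(c_vb_v)^{-1/2}$, we arrive at
\begin{equation}\label{eq:A}
\sum_v\beta_v\ell_v\le\sum_v\beta_vc_v\Big[b_vT_v+g_v\Big(\frac32D_vT_v+\frac12T_v^{3/2}\Big)\Big].
\end{equation}

\emph{3) Case (ii).}
We show that every bracket in \eqref{eq:A} is at most $1$. If $s_v>1$, then \eqref{eq:ds} vanishes, so $D_v=s_v$. Then \eqref{eq:stat} and Lemma~\ref{lem:calc}(a) give $T_v=h_2(s_v)$, and Lemma~\ref{lem:calc}(c) applies.

If $s_v=1$, then $(a_v,b_v,g_v)=(18,3,4)/11$, and \eqref{eq:stat} gives $D_v=3-2T_v$. Since $2T^{3/2}\le T+T^2$, the bracket is at most
\[
\frac{3T_v+6(3-2T_v)T_v+T_v+T_v^2}{11}=2T_v-T_v^2\le1 .
\]
Thus some $v$ has $\ell_v\le c_v$.

\emph{4) Case (i): the two averages.}
Let $s$ be the common value of the $s_v$, and evaluate $h,\rho,a,b,g$ at $s$. Now $D_v=D_z(v)$ and $T_v=T_z(v)\le D_v^2$. Let $\av{\cdot}$ denote the average over $v$ with weights proportional to $z_v$.

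If $s>1$, the sum of \eqref{eq:ds} over $v$ vanishes, so $\av D=s$. If $s=1$, that sum is at most zero, so $\av D\le1$. In that case \eqref{eq:stat} gives $2b+3g\le2bD_v+3gD_v^2$, so every $D_v\ge1$, and again $\av D=s$. Put $\theta_v=T_v/h$ and $\nu=3h/(2\rho)$. Equation \eqref{eq:stat} now yields
\begin{equation}\label{eq:line}
D_v=s-\nu(\theta_v-1),\qquad \av\theta=1 .
\end{equation}
Since $\rho/h=1-2/(s+19)$, we have $\frac32\le\nu\le\frac53$.

\emph{5) Case (i) with $s\le5/2$.}
Here $\beta$ is proportional to $z$. So \eqref{eq:A}, \eqref{eq:line} and $2\theta^{3/2}\le\theta+\theta^2$ give
\[
\av\ell\le gh\Big\langle\rho\theta+\frac32\theta(s+\nu-\nu\theta)+\frac{\sqrt h}4(\theta+\theta^2)\Big\rangle .
\]
The quadratic in $\theta$ is concave because $h\le1$. By Jensen's inequality and Lemma~\ref{lem:calc}(c),
$\av\ell\le gh(\rho+\frac32s+\frac12\sqrt h)\le1$.

\emph{6) Case (i) with $s\ge5/2$.}
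We lower the coefficient $3/2$ in \eqref{eq:A} to $1$ by averaging with the extra weight $\sqrt{D_v}$. Let
\[
Q_{uw}=\sum_{t\in\Bc(u)\cap\Bc(w)}z_t,\qquad q_{uw}=\frac{Q_{uw}}{\sqrt{D_uD_w}}\in[0,1].
\]
Using $(j-1)^+\le\binom j2$ in \eqref{eq:loss}, we have $\ell_v\le bT_v+g\Lambda_v$, where
\[
\Lambda_v=3\sum_{u,w\in\Bc(v):\,u\sim w}z_uz_wQ_{uw}.
\]
By symmetry,
\[
\sum_vz_v\sqrt{D_v}\,\Lambda_v=\sum_{\text{triangles }(u,v,w)}z_uz_vz_w\sqrt{D_uD_vD_w}\,(q_{uv}+q_{vw}+q_{wu}).
\]
Expanding $(1-q_{uv})(1-q_{vw})(1-q_{wu})\ge0$ shows that
\[
q_{uv}+q_{vw}+q_{wu}\le1+q_{uv}q_{vw}+q_{vw}q_{wu}+q_{wu}q_{uv}.
\]
By AM-GM, the term $1$ contributes at most $\sum_vz_vD_v^{3/2}T_v$. Each of the three products contributes
\[
\sum_v\frac{z_v}{\sqrt{D_v}}\sum_{u,w\in\Bc(v):\,u\sim w}z_uz_wQ_{uv}Q_{vw}
\le\sum_v\frac{z_vT_v^2}{\sqrt{D_v}}\le\sum_vz_v\sqrt{D_v}\,T_v^{3/2},
\]
because $\sum_{u\in\Bc(v)}z_uQ_{uv}=T_v\le D_v^2$. Hence
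\begin{equation}\label{eq:C}
\av{\sqrt D\,\ell}\le\big\langle\sqrt D\,\big[bT+g(DT+3T^{3/2})\big]\big\rangle\le gh\,\av{\sqrt D\,G(\theta)},
\end{equation}
where
\[
G(\theta)=\rho\theta+\theta(s+\nu-\nu\theta)+\frac32\sqrt h\,(\theta+\theta^2).
\]
The quadratic $G$ is concave since $\nu\ge\frac32$, so $G(\theta)\le G(1)+G'(1)(\theta-1)$. Moreover, $G'(1)\ge s-\nu>0$, and \eqref{eq:line} gives
\[
\av{\sqrt D\,(\theta-1)}=\av{(\sqrt D-\sqrt s)(\theta-1)}\le0 .
\]
Thus $\av{\sqrt D\,\ell}\le ghG(1)\av{\sqrt D}\le\av{\sqrt D}$, by Lemma~\ref{lem:calc}(d). Some $v$ therefore has $\ell_v\le1$, which completes the induction.
\end{IEEEproof}

\section{Implications of the Two Formulas}\label{sec:imp}

\subsection{Relation to the Gilbert--Varshamov and Shearer Bounds}

Suppose that $N=|\Xc^n|$ is finite. Let $k_v$ be the number of other words that conflict with $v$, and let $t_v$ be the number of unordered conflicting pairs of distinct words among them. Write $\bar k$ and $\bar t$ for their averages.

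\begin{corollary}\label{cor:finite}
For a finite alphabet,
\[
M_n^*(d)\ge\frac N{1+\bar k}\max\left\{1,\ \log\frac{(1+\bar k)^2}{1+3\bar k+2\bar t}-5\right\}.
\]
Furthermore, some random code contains each word $v$ with probability at least
\[
\frac1{1+k_v}\max\left\{1,\ \frac23\log\frac{(1+k_v)^2}{1+3k_v+2t_v}-\frac13\right\}.
\]
\end{corollary}
\begin{IEEEproof}
For uniform $P$, we have $F_2(v)=(1+k_v)/N$ and $F_3(v)=(1+3k_v+2t_v)/N^2$. Apply Theorems~\ref{thm:avg} and~\ref{thm:pt} together with \eqref{eq:psi}.
\end{IEEEproof}

Every finite graph is a conflict graph: take $d=1$, with $\mu=0$ on equal or adjacent vertices and $\mu=1$ elsewhere. So the corollary applies to independent sets in arbitrary finite graphs. The first entries of the two maxima give the generalized GV bound and the Caro--Wei bound. When $\bar t=0$, the first inequality gives $N(\log\bar k-O(1))/\bar k$ for large $\bar k$, which is Shearer's bound \cite{Shearer} up to the $O(1)$ term.

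\subsection{Examples with Uniform Distributions}

\begin{example}
Take $[0,1)^2$ with the wrap-around rectilinear distance of \cite[Example~2]{CCTWH}, let $0<d\le1/4$, and let $P$ be uniform. Each ball is a rotated square, and $F_2(v)=2d^2$. Two independent uniform points of $(-d,d)$ are within $d$ of each other with probability $3/4$, so $F_3(v)/F_2(v)^2=9/16$. Since $\psi_2(9/16)>1.22$, Theorem~\ref{thm:pt} raises the bound obtained from this distribution from $1/(2d^2)$ to $1.22/(2d^2)$.
\end{example}

\begin{example}\label{ex:random}
The coefficient of the logarithm cannot exceed $2$ in either formula. Fix $k>e^2$ and take a random graph on $N\to\infty$ vertices with edge probability $k/N$. With probability tending to one, $\bar k=k+o(1)$ and $\bar t=o(1)$. For $m=\lceil2N(\log k)/k\rceil$, the expected number of codes of size $m$ is at most
\[
\Big(\frac{eN}m\,e^{-k(m-1)/(2N)}\Big)^m=\Big(\frac{e+o(1)}{2\log k}\Big)^m\to0 .
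\]
So there are graphs for which the uniform distribution satisfies
\[
\tau=\frac{1+3k}{(1+k)^2}+o(1),\qquad M_1^*(1)F_2\le2\Big(1+\frac1k\Big)\log k+o(1).
\]
Letting $k\to\infty$ gives $M_1^*(1)F_2\le(2+o(1))\log(1/\tau)$. This settles the averaged formula. As $k\to\infty$, almost all vertices have degree $(1+o(1))k$ and lie in no triangle of distinct vertices, which settles the pointwise one.
\end{example}

\begin{example}
Near $\tau=1$, we have $\psi_2(1-\sigma)=1+\frac4{11}\sigma+O(\sigma^2)$. No valid formula of this kind has slope above $1/2$. Let two cells of an $I\times J$ array, $J\le I$, conflict if they share a row or a column. The maximum code size is $M=J$. Under the uniform distribution,
\[
F_2(v)=\frac{I+J-1}{IJ},\qquad F_3(v)=\frac{I^2+J^2-1}{(IJ)^2}.
\]
As $I\to\infty$ with $J/I\to\epsilon$, we get $MF_2\to1+\epsilon$ and $\tau\to1-2\epsilon/(1+\epsilon)^2$. For graphs of large maximum degree with a common sparsity bound on all neighborhoods, the slope $1/2$ is attained in \cite{HJK}.
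\end{example}

\section{The Asymptotic Regime}\label{sec:asym}

Let $\Xc=\{0,1\}$ with the Hamming distance, and let $G_n(d)=2^n/\sum_{0\le i<d}\binom ni$ be the GV bound. Write $\mathsf D(\cdot\|\cdot)$ for the binary Kullback--Leibler divergence.

\begin{corollary}\label{cor:asym}
Fix $0<\delta<1/2$, and put $I(\delta)=\mathsf D(\frac{3\delta}2\|\frac34)-2\mathsf D(\delta\|\frac12)$. Then $I(\delta)>0$, and as $n\to\infty$,
\[
M_n^*(n\delta)\ge\big(nI(\delta)-\log n-O(1)\big)\,G_n(n\delta).
\]
In particular,
\[
\frac1n\log M_n^*(n\delta)\ge\mathsf D\Big(\delta\Big\|\frac12\Big)+\frac{3\log n}{2n}-O\Big(\frac1n\Big).
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:asym}.
\end{IEEEproof}

With the uniform distribution, \eqref{eq:old} gives the second-order term $(\log n)/(2n)$ \cite[Sec.~IV]{CCTWH}. Theorem~\ref{thm:avg} triples this term using the same distribution. A gain of order $n$ over the GV bound is not itself new. It is due to Jiang and Vardy \cite{JV}, and is now known for linear codes as well \cite{YZ,Saglam}.

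\section{Conclusion and Future Work}\label{sec:conc}

A third random codeword gives exact formulas for $M_n^*(d)$ that hold in the generality of \eqref{eq:old}. They are never weaker at a given distribution, and they can be stronger by an unbounded factor. We leave three questions open.
\begin{itemize}
\item Does Theorem~\ref{thm:pt} hold with coefficient $1$ in place of $2/3$?
\item What is the best coefficient in Theorem~\ref{thm:avg}? By Example~\ref{ex:random}, it lies in $[1,2]$. Any value above $1$ would improve the leading constant of Shearer's bound.
\item Are there explicit formulas based on the probability that four or more codewords are pairwise close? The recent logarithmic independence bound for clique-free graphs \cite{OAI} suggests that there may be.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

Write $\xi=s-1$ and $h=(1+\xi/K)^2e^{-\lambda\xi}$, where $(\lambda,K)$ is $(1,20)$ or $(3/2,8/3)$. Put
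\[
\eta=\frac\rho h=\lambda-\frac2{K+\xi}.
\]

\emph{(a)} By definition, $bs+2gh=1$. Hence $a=2bs+3gh=2-gh$. Also $1/g=(s\eta+2)h\to0$.

\emph{(b)} Since $b+gh'=0$, we have $a'=b's+g'h$. The hypothesis and (a) give $T-h=-\frac{2b}{3g}(D-s)$. Therefore
\[
a'-b'D-g'T=-b'(D-s)-g'(T-h)=-\frac b3\Big(\log\frac{b^3}{g^2}\Big)'(D-s).
\]
Differentiating $b^3/g^2=\rho^3/(s\rho+2h)$ gives
\[
\Big(\log\frac{b^3}{g^2}\Big)'=\frac g\rho\big[\rho^2-h''(2s\rho+6h)\big].
\]
For both choices of $(\lambda,K)$, we have $\eta'\le2/K^2\le\frac12(\lambda-2/K)^2\le\frac12\eta^2$. Thus $hh''=(\eta^2-\eta')h^2\ge\rho^2/2$, and the last bracket is negative.

\emph{(c) for $h_2$.} Since $1/(gh)=s\eta+2$, the claim is equivalent to $(1+\frac38\xi)(\rho+\frac12\sqrt h)\le\frac54$. The left side equals
\[
\frac34\Big(1+\frac{3\xi}4\Big)\Big(1+\frac{3\xi}8\Big)^2e^{-3\xi/2}
+\frac12\Big(1+\frac{3\xi}8\Big)^2e^{-3\xi/4}.
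\]
This is at most $\frac34+\frac12$, because $1+t\le e^t$.

\emph{(c) for $h_1$, and (d).} Here
\[
\rho=\frac9{10}\Big(1+\frac\xi{18}\Big)\Big(1+\frac\xi{20}\Big)e^{-\xi}\le0.9\,e^{-8\xi/9},\qquad
\sqrt h\le e^{-9\xi/20}.
\]
At $\xi=3/2$, these upper bounds are less than $0.238$ and $0.5092$, respectively.

Claim (c) is equivalent to $\rho+\frac12\sqrt h+\frac s2+\frac{2s}{20+\xi}\le2$. The left side is at most
\[
0.9\,e^{-8\xi/9}+0.5\,e^{-9\xi/20}+0.6(1+\xi).
\]
This convex function equals $2$ at $\xi=0$ and is below $1.993$ at $\xi=3/2$, which proves (c).

Claim (d) is equivalent to $(20+\xi)(\rho+3\sqrt h)\le38$. The upper bound $(20+\xi)(0.9e^{-8\xi/9}+3e^{-9\xi/20})$ decreases in $\xi$. At $\xi=3/2$, it is less than $21.5\times1.7656<38$.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:asym}}\label{app:asym}

Take $P$ uniform. The terms of the binomial tail decay geometrically away from its largest term, so Stirling's formula gives
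\[
F_2=\frac1{G_n(n\delta)}=\Theta(n^{-1/2})\,e^{-n\mathsf D(\delta\|1/2)}.
\]
The three pairwise distances among $X,X',X''$ add up to $2Z$, where $Z$ counts the coordinates on which the three words do not all agree. The variable $Z$ is binomial with parameters $n$ and $3/4$. The Chernoff bound gives
\[
F_3\le\Pr[Z<3n\delta/2]\le e^{-n\mathsf D(3\delta/2\|3/4)}.
\]
Hence $\log(F_2^2/F_3)\ge nI(\delta)-\log n-O(1)$, and \eqref{eq:new} applies.

Finally, let a pair of bits $(U,W)$ equal $(0,0)$ with probability $1-3\delta/2$, and each other value with probability $\delta/2$. Both bits have mean $\delta$, and the divergence of their joint law from the uniform law is $\mathsf D(\frac{3\delta}2\|\frac34)$. So $I(\delta)$ is their mutual information. It is positive because $\Pr[U=W=1]=\delta/2\ne\delta^2$.\hfill$\blacksquare$

\end{document}
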